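\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\fA}{\mathfrak A}
\newcommand{\ii}{\mathrm i}
\newcommand{\zin}{z^{\rm in}}
\newcommand{\zout}{z^{\rm out}}
\newcommand{\Win}{W_{\rm in}}
\newcommand{\Wout}{W_{\rm out}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\phi}{\varphi}

\title{On well-posedness of fully boundary controlled\\ linear port-Hamiltonian systems of higher order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
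\maketitle

\begin{abstract}
Linear port-Hamiltonian systems of arbitrary order $N\ge2$ on an interval are considered, with invertible leading coefficient, Lipschitz continuous Hamiltonian density, full boundary control and arbitrary boundary observation. The main results characterize their well-posedness for square integrable inputs and outputs. Semigroup generation, passivity and smooth diagonalizability are not assumed. Apart from rank conditions, well-posedness turns out to be a stability property: of a sequence of matrices of bounded size if $N\ge4$ is even, and of a first-order system at high frequencies if $N$ is odd. Finite matrix tests follow in several cases. For $N\ge3$ energy preserving boundary conditions never lead to a well-posed system in this class. A dissipative example of order four is well-posed exactly if a parameter is badly approximable by quotients of odd integers.
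\end{abstract}

\section{Introduction}\label{intro}

The subject of this article is the linear port-Hamiltonian system of order $N\ge 2$ with boundary control and observation
\begin{align}
\frac{\partial x}{\partial t}(\zeta,t)&=\sum_{k=0}^N P_k\frac{\partial^k}{\partial\zeta^k}\big(\cH(\zeta)x(\zeta,t)\big),\nonumber\\
x(\zeta,0)&=x_0(\zeta),\label{pde}\\
u(t)&=W_B\,\tau(x(\cdot,t)),\qquad y(t)=W_C\,\tau(x(\cdot,t)),\nonumber
\end{align}
where $\zeta\in[0,1]$, $t\ge0$, and $\tau=(\tau_0,\dots,\tau_{N-1})$ collects the traces
\[
\tau_j(x)=\begin{bmatrix}(\cH x)^{(j)}(1)\\(\cH x)^{(j)}(0)\end{bmatrix}\in\C^{2n}.
\]
The following assumptions are in force throughout. The $n\times n$ matrices $P_1,\dots,P_N$ satisfy $P_k^*=(-1)^{k+1}P_k$, the matrix $P_N$ is invertible, and $P_0\in L^\infty((0,1);\C^{n\times n})$. The density $\cH$ is Lipschitz continuous on $[0,1]$ with positive definite Hermitian values. The control is full, that is, $W_B=[W_0\ \cdots\ W_{N-1}]$ is an $nN\times2nN$ matrix of rank $nN$. The matrix $W_C$ is arbitrary, and $W_C=0$ describes a system without observation.

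This class contains the Schr\"odinger equation and the Euler--Bernoulli beam ($N=2$), the linearized Korteweg--de Vries equation ($N=3$), the biharmonic Schr\"odinger equation ($N=4$) and the linearized Kawahara equation ($N=5$). It was introduced in \cite{LZM,Vil}, where the boundary conditions leading to contraction semigroups are determined. Its stability is studied in \cite{AJ}.

Much of infinite-dimensional systems theory requires a system to be \emph{well-posed}: initial states of finite energy and square integrable inputs have to produce states of finite energy and square integrable outputs. For $N=1$ and smoothly diagonalizable $P_1\cH$ this is equivalent to semigroup generation \cite{ZLMV,JZ}, which is decided by a matrix test \cite{JMZ}. Jacob and Kaiser \cite{JK} showed that such systems, if fully controlled and free of internal damping, are then exactly controllable. They pointed out that for higher order the characterization of well-posedness is itself an open problem. Elghazi, Jacob and Zwart solved it for $N=2$ with full control and full observation, first for constant coefficients \cite{EJZ1} and then for continuously differentiable $\cH$ \cite{EJZ2}; the answer is again a matrix test. For $N\ge3$ there are results on particular equations, for example \cite{BSZ}, and on scalar equations with constant coefficients and smooth data \cite{Smith}, but these do not characterize well-posedness of \eqref{pde}.

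In this paper we give such a characterization for every $N\ge2$ under the assumptions above. Put $m=\lfloor N/2\rfloor$. The condition
\begin{equation}\label{rank}
\operatorname{rank}\,[W_m\ \cdots\ W_{N-1}]=nN
\end{equation}
is always necessary, and for $N=2$ it is also sufficient. For $N\ge3$ the boundary must in addition damp high frequencies strongly. If $N\ge4$ is even, this is expressed by a sequence of matrices of size at most $2n$, which have to be uniformly Hurwitz (Theorem \ref{even}). If $N$ is odd, it is expressed by the high frequency stability of a first-order system, and there are two further algebraic conditions, one of them on the output (Theorem \ref{odd}).

From these theorems we derive necessary and sufficient finite-dimensional tests in three cases: for $n=1$, for odd $N$ with simple speeds and rationally independent lengths, and for even $N$ if well-posedness is required for all densities at once. No finite algebraic test can cover all cases, as an example with $N=4$ and $n=2$ shows. The arguments of \cite{JK,EJZ2} start from a well-posed impedance energy preserving system. We show that for $N\ge3$ our class contains no such system.

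Our tools are classical. We use normalized boundary conditions and asymptotic solutions in the manner of Birkhoff \cite{Nai}, and frequency domain boundary estimates in the spirit of Kreiss \cite{Kreiss}. As in \cite{ZLMV,JK} we compare \eqref{pde} with a reference boundary condition, and as in \cite{BSZ} we measure traces in fractional Sobolev norms.

\section{Reminder on port-Hamiltonian systems of higher order}

We equip $X=L^2((0,1);\C^n)$ with the inner product $\langle x,\tilde x\rangle=\int_0^1\tilde x^*\cH x\,d\zeta$ and the corresponding norm $\|\cdot\|$. Euclidean norms are denoted by $|\cdot|$. The maximal port-Hamiltonian operator is
\[
\fA x=\sum_{k=0}^NP_k(\cH x)^{(k)},\qquad \cD(\fA)=\{x\in X\mid \cH x\in H^N((0,1);\C^n)\}.
\]
It is closed, and $\tau:\cD(\fA)\to\C^{2nN}$ is surjective and bounded for the graph norm. By $A$ we denote the restriction of $\fA$ to the kernel of $W_B\tau$. If $A$ generates a strongly continuous semigroup, then \eqref{pde} has a unique classical solution for all $x_0\in\cD(\fA)$ and all inputs of class $C^2$ with $u(0)=W_B\tau(x_0)$, see \cite[Lemma 13.1.5]{JZ}.

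\begin{definition}
The system \eqref{pde} is \emph{well-posed} if $A$ generates a strongly continuous semigroup and there are $t_0,C_0>0$ such that all these classical solutions satisfy
\begin{equation}\label{wp}
\|x(t_0)\|^2+\int_0^{t_0}|y(t)|^2dt\le C_0\Big(\|x_0\|^2+\int_0^{t_0}|u(t)|^2dt\Big).
\end{equation}
\end{definition}

\begin{lemma}[{\cite[Lemma 13.1.14]{JZ}, \cite[Lemma 2.12]{EJZ2}}]
Well-posedness is not affected if a bounded operator on $X$ is added to $\fA$.
\end{lemma}

We therefore put $P_0=0$ from now on. The criteria obtained in this way are valid for every $P_0$. Integration by parts gives Green's formula
\begin{equation}\label{green}
\langle\fA x,\tilde x\rangle+\langle x,\fA\tilde x\rangle=\langle Q\tau(x),\tau(\tilde x)\rangle,\qquad x,\tilde x\in\cD(\fA),
\end{equation}
where $Q=(Q_{jk})_{j,k=0}^{N-1}$ has the blocks $Q_{jk}=(-1)^j\diag(P_{j+k+1},-P_{j+k+1})$ for $j+k<N$ and $Q_{jk}=0$ otherwise. The matrix $Q$ is Hermitian, with $nN$ positive and $nN$ negative eigenvalues.

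\begin{theorem}[{\cite[Theorem 4.1]{LZM}, \cite[Theorem 2.3]{AJ}}]\label{contr}
If $\langle Q\tau,\tau\rangle\le0$ for all $\tau\in\ker W_B$, then $A$ generates a contraction semigroup and has compact resolvent.
\end{theorem}

We call $W_B$ \emph{energy preserving} if $\langle Q\tau,\tau\rangle=0$ on $\ker W_B$. In this case Theorem \ref{contr} applies to $\fA$ and to $-\fA$, so $A$ is skew-adjoint.

For $\re s\ge0$ we write $\cN_s=\ker(s-\fA)$ and $r=|s|^{1/N}$, and $s^{1/N}$ denotes the principal root. The space $\cN_s$ has dimension $nN$, the map $\tau$ is injective on it, and
\begin{equation}\label{energy}
2\re s\,\|x\|^2=\langle Q\tau,\tau\rangle,\qquad x\in\cN_s .
\end{equation}
Here and below we omit the argument of $\tau(x)$. The constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $s$ or $x$, and $o(1)$ stands for a quantity which tends to zero uniformly as $|s|\to\infty$.

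\section{Port-Hamiltonian systems in the frequency domain}

This section contains the estimates which are needed for both parities of $N$. We begin with a necessary and a sufficient condition for well-posedness.

\begin{lemma}\label{freq}
\begin{enumerate}
\item[(a)] If \eqref{pde} is well-posed, then there is $\sigma_0\ge1$ such that
\begin{equation}\label{F}
\re s\,\|x\|^2+|W_C\tau|^2\lesssim|W_B\tau|^2,\qquad \re s\ge\sigma_0,\ x\in\cN_s.
\end{equation}
\item[(b)] Let $\nu_j=0$ for all $j$, or let $N$ be odd and $\nu_j=m-j$. The system \eqref{pde} is well-posed if for some $\sigma_0\ge1$
\begin{equation}\label{S}
\sum_{j=0}^{N-1}r^{\nu_j}|\tau_j|+|W_C\tau|\lesssim|W_B\tau|,\qquad \re s\ge\sigma_0,\ x\in\cN_s.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We insert the solution $e^{st}x$ into \eqref{wp}. With $\sigma=\re s$ and $\kappa=(e^{2\sigma t_0}-1)/(2\sigma)$ this gives $(e^{2\sigma t_0}-C_0)\|x\|^2+\kappa|W_C\tau|^2\le C_0\kappa|W_B\tau|^2$. For large $\sigma$ we have $e^{2\sigma t_0}-C_0\ge\sigma\kappa$.

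(b) In both cases $|\nu_j|<N/2$, and $\nu_j+\nu_k\ge0$ whenever $Q_{jk}\ne0$. By \eqref{S} the map $W_B\tau:\cN_s\to\C^{nN}$ has an inverse $D(s)$ for $\re s>\sigma_0$. As $s-\fA$ is surjective, these $s$ belong to the resolvent set of $A$. The function $D$ is holomorphic with values in $\mathcal L(\C^{nN},\cD(\fA))$. By \eqref{energy} and \eqref{S} it is bounded in the norm of $X$, and hence it is $O(|s|)$ in the graph norm.

Fix $\sigma>\sigma_0$ and let $L^2_\sigma=L^2((0,\infty),e^{-2\sigma t}dt)$. For $u\in C_c^\infty((0,\infty);\C^{nN})$ the inverse Laplace transform $x_u$ of $D\hat u$ is a smooth $\cD(\fA)$-valued solution of $\dot x_u=\fA x_u$ which vanishes for $t\le0$. By \eqref{S} and Plancherel's theorem the functions $h_j(t)=e^{-\sigma t}\tau_j(x_u(t))$ satisfy $\|h_j\|_{H^{\nu_j/N}(\mathbb R)}\lesssim\|u\|_{L^2_\sigma}$. For $|\beta|<1/2$, multiplication by the indicator function of an interval is bounded on $H^\beta(\mathbb R)$, uniformly in the interval \cite[Chapter 1, Section 11]{LM}. Hence \eqref{green} gives
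\[
e^{-2\sigma t}\|x_u(t)\|^2\le\sum_{j,k}\int_0^t\langle Q_{jk}h_k,h_j\rangle\,dt'\lesssim\|u\|^2_{L^2_\sigma}.
\]
By density, $x_u\in C([0,\infty);X)$ is defined for all $u\in L^2_\sigma$, obeys the same bound, and has Laplace transform $D\hat u$.

Next we write $Q=Q_+^*Q_+-Q_-^*Q_-$ with $nN\times2nN$ matrices $Q_\pm$. By Theorem \ref{contr} the restriction $A_+$ of $\fA$ to $\ker Q_+\tau$ generates a contraction semigroup $T_+$. By \eqref{green} the map $x_0\mapsto\tau(T_+(\cdot)x_0)$ extends from $\cD(A_+)$ to a bounded operator $\Psi:X\to L^2((0,\infty);\C^{2nN})$. The Laplace transform of $\Psi x_0$ is $\tau((s-A_+)^{-1}x_0)$. For $x_0\in X$ and $u\in L^2_\sigma$ we put
\[
v=u-W_B\Psi x_0,\qquad x(t)=T_+(t)x_0+x_v(t).
\]
Then $\|x(t)\|\lesssim e^{\sigma t}(\|x_0\|+\|u\|_{L^2_\sigma})$, and $\hat x(s)=(s-A_+)^{-1}x_0+D(s)\hat v(s)$ is the unique solution of
\begin{equation}\label{lap}
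(s-\fA)\hat x=x_0,\qquad W_B\tau(\hat x)=\hat u .
\end{equation}
Taking $u=0$ we see that the resolvent of $A$ is the Laplace transform of a strongly continuous, exponentially bounded family of operators. Thus $A$ is a generator \cite[Theorem 3.1.7]{ABHN}.

The Laplace transform of a classical solution with compactly supported input also solves \eqref{lap} for large $\re s$. So this solution is $x$, and its output has the transform $W_C\widehat{\Psi x_0}+W_C\tau D\hat v$. Since $W_C\tau D$ is bounded, the Paley--Wiener theorem gives $\|y\|_{L^2_\sigma}\lesssim\|x_0\|+\|u\|_{L^2_\sigma}$. Every $C^2$ input on $[0,1]$ has compactly supported $C^2$ extensions whose $L^2$ norm on $(1,\infty)$ is arbitrarily small. This proves \eqref{wp} with $t_0=1$.
\end{proof}

In order to describe $\cN_s$ for large $|s|$ we use the invertible Hermitian matrix $J=\ii^{N-1}P_N$.

\begin{definition}
A \emph{splitting} is a finite family of \emph{blocks} $(\eta_a,S_a,R_a)$, where $\eta_a=\pm1$ and $S_a$, $R_a$ are Lipschitz continuous matrix functions, with the following properties at every $\zeta\in[0,1]$. The matrix $S=[S_1\ S_2\ \cdots]$ is invertible, each $R_a$ is Hermitian and positive definite, the matrices $\eta_aR_a$ have pairwise disjoint spectra, and
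\[
(\cH J)^{-1}S_a=\eta_aS_aR_a^N .
\]
\end{definition}

There always is a splitting with at most one block of each sign. Indeed, the positive and the negative spectral subspace of the invertible Hermitian matrix $\cH^{-1/2}J^{-1}\cH^{-1/2}$ have Lipschitz continuous orthonormal bases, and multiplying these by $\cH^{1/2}$ gives the matrices $S_a$. For any splitting, $\eta_aJ$ is positive definite on the range of $S_a$. We fix a splitting and denote the block rows of $S^{-1}$ by $S_a^\dagger$.

A \emph{mode} is a pair $\alpha=(a,\gamma)$ with $\gamma^N=\eta_a\ii^{N-1}$, and we put $\mu_\alpha=\gamma s^{1/N}$. Given $s\ne0$ and $x\in\cD(\fA)$, we define $z=(z_\alpha)$ by
\begin{equation}\label{coord}
s^{-j/N}(\cH x)^{(j)}=\sum_{\alpha=(a,\gamma)}\gamma^jS_aR_a^jz_\alpha,\qquad j=0,\dots,N-1 .
\end{equation}
Applying $R_a^{-j}S_a^\dagger$ to the right-hand side yields $\sum_\gamma\gamma^jz_{(a,\gamma)}$. Thus \eqref{coord} is a Vandermonde system in each block. It is uniquely solvable, and any $p$ modes of a block are bounded linear functions of $p$ consecutive left-hand sides and the other modes of that block. We refer to this as \emph{Vandermonde's argument}. The boundary values of the left-hand sides are the scaled traces
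\[
\theta_j=s^{-j/N}\tau_j,\qquad\theta=(\theta_0,\dots,\theta_{N-1}).
\]
Since $P_N^{-1}\cH^{-1}S_a=\gamma^NS_aR_a^N$, the equation $(s-\fA)x=g$ takes the form
\begin{equation}\label{zode}
z'=\big(s^{1/N}\Lambda+\Gamma+O(1/r)\big)z+O(r^{1-N}|g|),\qquad\Lambda=\diag(\gamma R_a)_\alpha .
\end{equation}
Here $\Gamma\in L^\infty$ does not depend on $s$, and its diagonal block belonging to $(a,\gamma)$ is
\begin{equation}\label{Gamma}
\Gamma_a=-\frac1N\sum_{j=0}^{N-1}R_a^{-j}S_a^\dagger(S_aR_a^j)'-\frac1NR_a^{1-N}S_a^\dagger P_N^{-1}P_{N-1}S_aR_a^{N-1}.
\end{equation}

The numbers $\gamma$ are of the form $\ii e^{\ii\pi(2k+1)/(2N)}$, $k\in\mathbb Z$. Hence $\re\gamma\ne0$, and $\re\gamma\cdot\re\mu_\alpha\ge0$ for $\re s\ge0$. We say that the mode $\alpha$ \emph{enters} at $\zeta_\alpha=0$ if $\re\gamma<0$ and at $\zeta_\alpha=1$ if $\re\gamma>0$, and we put
\[
\zin=(z_\alpha(\zeta_\alpha))_\alpha\in\C^{nN},\qquad\zout=(z_\alpha(1-\zeta_\alpha))_\alpha\in\C^{nN}.
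\]
Let $\Phi_\alpha$ solve $\Phi_\alpha'=(\mu_\alpha R_a+\Gamma_a)\Phi_\alpha$ with $\Phi_\alpha(\zeta_\alpha)=I$. As $R_a$ is Hermitian and positive definite, Gronwall's inequality gives constants $c,C>0$ with
\begin{equation}\label{Phi}
|\Phi_\alpha(\zeta)\Phi_\alpha(\xi)^{-1}|\lesssim e^{-c|\re\mu_\alpha||\zeta-\xi|},\qquad|\Phi_\alpha(\zeta)^{-1}|\lesssim e^{C|\re\mu_\alpha|},
\end{equation}
whenever $\xi$ lies between $\zeta_\alpha$ and $\zeta$.

Let $\gamma_\pm=\pm\ii e^{\mp\ii\pi/(2N)}$. In the quadrant $\re s\ge0$, $\pm\im s\ge0$ we call a mode \emph{critical} if $\gamma\in\{\gamma_\pm,-\gamma_\pm\}$. All other modes satisfy $|\re\mu_\alpha|\gtrsim r$. Counting roots we find the following.
\begin{itemize}
\item Let $N$ be even. In each block $m$ modes enter at either end. A block whose sign is that of the quadrant has two critical modes, which enter at opposite ends. The other blocks have none.
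\item Let $N$ be odd. Each block has exactly one critical mode, given by $\gamma=\eta_a\gamma_\pm$, and $m$ non-critical modes enter at either end.
\end{itemize}

The next lemma is a block version of Birkhoff's asymptotics.

\begin{lemma}\label{birk}
Let $\re s\ge0$ with $|s|$ large, $x\in\cD(\fA)$ and $g=(s-\fA)x$. Then for all modes
\[
\|z_\alpha-\Phi_\alpha\zin_\alpha\|_\infty\le o(1)|\zin|+O(r^{1-N}\|g\|).
\]
In particular, $x\mapsto\zin$ maps $\cN_s$ bijectively onto $\C^{nN}$, and $|\theta|\asymp|\zin|$ on $\cN_s$.
\end{lemma}

\begin{proof}
Let $\delta>0$ be small. We approximate the off-diagonal part of $\Gamma$ up to $\delta$ in $L^1$ by a smooth $\tilde\Gamma$ with vanishing diagonal blocks. The diagonal blocks of $\Lambda$ have pairwise disjoint spectra, so the equation $Y\Lambda-\Lambda Y=\tilde\Gamma$ has a Lipschitz continuous solution $Y$. The substitution $z=(I+s^{-1/N}Y)\tilde z$ transforms \eqref{zode} into
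\[
\tilde z_\alpha'=(\mu_\alpha R_a+\Gamma_a)\tilde z_\alpha+(G\tilde z)_\alpha+O(r^{1-N}|g|),
\]
where $\|G\|_{L^1}\le2\delta$ as soon as $r$ is large in terms of $\delta$. Variation of constants, starting from $\zeta_\alpha$, and \eqref{Phi} give
\[
\|\tilde z_\alpha-\Phi_\alpha\tilde z_\alpha(\zeta_\alpha)\|_\infty\lesssim\delta\|\tilde z\|_\infty+r^{1-N}\|g\|
\]
with a constant independent of $\delta$. For large $r$ we have $\|z-\tilde z\|_\infty\le\delta\|\tilde z\|_\infty$, so the same estimate holds for $z$. It implies first that $\|z\|_\infty\lesssim|\zin|+r^{1-N}\|g\|$ and then the assertion.
\end{proof}

\begin{lemma}\label{est}
In the situation of Lemma \ref{birk} the following holds.
\begin{enumerate}
\item[(a)] $\|x\|\lesssim\|z\|_\infty\lesssim\sum_{j\ge N-1-m}|\theta_j|+r^{1-N}\|g\|$.
\item[(b)] If $g=0$, then $\|z\|_{L^2}\lesssim\|x\|$ and $|\theta|^2\lesssim r\|x\|^2$.
\item[(c)] If $g=0$ and $|\re\mu_\alpha|\le c_1$, then $|\zin_\alpha|\lesssim\|x\|+o(1)|\zin|$ with a constant depending on $c_1$.
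\end{enumerate}
\end{lemma}

\begin{proof}
(a) At each end, at most $m+1$ modes of a block are entering or critical. By Lemma \ref{birk} and \eqref{Phi} the others are of size $o(1)|\zin|+O(r^{1-N}\|g\|)$ there. Vandermonde's argument with the $m+1$ indices $j\ge N-1-m$ bounds $|\zin|$ as claimed, and Lemma \ref{birk} then bounds $\|z\|_\infty$.

(b) Let $e=\cH x$. We combine the interpolation inequality $r^{-j}\|e^{(j)}\|_{L^2}\lesssim\|e\|_{L^2}+r^{-N}\|e^{(N)}\|_{L^2}$ with the differential equation, which gives $r^{-N}\|e^{(N)}\|_{L^2}\lesssim\|x\|+r^{-1}\|z\|_{L^2}$. This proves the first estimate. The second follows from $|z'|\lesssim r|z|$, which implies $\|z\|_\infty^2\lesssim r\|z\|^2_{L^2}$.

(c) follows from (b), Lemma \ref{birk} and the bound for $\Phi_\alpha^{-1}$.
\end{proof}

\begin{lemma}\label{lrank}
The estimate \eqref{F} implies the rank condition \eqref{rank}.
\end{lemma}

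\begin{proof}
Suppose that \eqref{rank} fails. As $\dim\cN_s=nN$, for every $s>0$ there is a non-zero $x\in\cN_s$ with $\sum_{j\ge m}W_j\tau_j=0$. For large $s$ we then have $|W_B\tau|^2\lesssim r^{2m-2}|\theta|^2$, whereas $s\|x\|^2\gtrsim r^{N-1}|\theta|^2$ by Lemma \ref{est}(b). This contradicts \eqref{F}.
\end{proof}

\section{Well-posedness for port-Hamiltonian systems of even order}

In this section $N=2m$. We use the boundary effort $w=(\tau_0,\dots,\tau_{m-1})$ and the boundary flow $f=(f_0,\dots,f_{m-1})$, where
\[
f_j=\frac12\sum_{k<m}Q_{jk}\tau_k+\sum_{k\ge m}Q_{jk}\tau_k .
\]
The map $\tau\mapsto(f,w)$ is invertible, and $\langle Q\tau,\tilde\tau\rangle=\langle f,\tilde w\rangle+\langle w,\tilde f\rangle$. Condition \eqref{rank} means that
\[
W_B\tau=F(f+Kw)
\]
with square matrices $F$ and $K$, where $F$ is invertible. By $K_*$ we denote the last diagonal $2n\times2n$ block of $K$, which couples $\tau_{m-1}$ to $f_{m-1}$. It does not depend on $\cH$.

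The restriction $A_0$ of $\fA$ to $\{f=0\}$ is skew-adjoint with compact resolvent, and it does not depend on $W_B$. Let $(\phi_l)$ be an orthonormal basis of $X$ with $A_0\phi_l=\ii\omega_l\phi_l$ and $\omega_l\le\omega_{l+1}$, and let $\rho_l=\max\{1,|\omega_l|^{1/N}\}$. We divide the indices into \emph{clusters} by cutting between $l$ and $l+1$ whenever $\omega_{l+1}-\omega_l>\rho_l^{N-3/2}$. We shall see that all clusters are finite, and that all but finitely many have at most $2n$ elements. For a cluster $I$ we put $\rho_I=\max_{l\in I}\rho_l$ and define the matrices
\begin{equation}\label{AI}
V_I=\rho_I^{1-m}\big[\tau_{m-1}(\phi_l)\big]_{l\in I},\qquad A_I=\ii\rho_I^{2-N}\diag(\omega_l)_{l\in I}-V_I^*K_*V_I .
\end{equation}

Our first main result reads as follows.

\begin{theorem}\label{even}
Let $N$ be even and let $W_C$ be arbitrary. For $N=2$ the system \eqref{pde} is well-posed if and only if \eqref{rank} holds. For $N\ge4$ it is well-posed if and only if \eqref{rank} holds and
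\begin{equation}\label{hurwitz}
\limsup_{\rho_I\to\infty}\ \max\{\re\lambda\mid\lambda\text{ is an eigenvalue of }A_I\}<0 .
\end{equation}
\end{theorem}

Two lemmas prepare the proof.

\begin{lemma}\label{eig}
\begin{enumerate}
\item[(a)] $\|(\cH\phi_l)^{(j)}\|_\infty\lesssim\rho_l^j$ for $j<N$.
\item[(b)] There is $c>0$ with the following property. If $\omega\in\mathbb R$, $r=|\omega|^{1/N}$ is large and $x$ lies in the span of those $\phi_l$ with $|\omega_l-\omega|\le cr^{N-1}$, then $\|x\|\lesssim r^{1-m}|\tau_{m-1}(x)|$. In particular, there are at most $2n$ such indices $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in\cD(A_0)$ and $j\ge m$ the equation $f=0$ gives $|\tau_j|\lesssim|w|\lesssim r^{m-1}\|z\|_\infty$. Hence
\begin{equation}\label{top}
|\theta_j|\lesssim r^{-1}\|z\|_\infty,\qquad j\ge m.
\end{equation}
For (a) we take $x=\phi_l$ and $s=\ii\omega_l$. The critical modes have $\re\mu_\alpha=0$, so $|\zout|\lesssim1+o(1)|\zin|$ by Lemmas \ref{birk} and \ref{est}(c). Vandermonde's argument with the $m$ indices $j\ge m$ and \eqref{top} give $|\zin|\lesssim1$, and thus $\|z\|_\infty\lesssim1$.

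For (b) we apply Lemma \ref{est}(a) with $s=\ii\omega$. Since $\|g\|\le cr^{N-1}\|x\|$, we obtain $\|x\|\lesssim\|z\|_\infty\lesssim|\theta_{m-1}|+r^{-1}\|z\|_\infty+c\|x\|$. For small $c$ the last two terms can be absorbed.
\end{proof}

The statement about the size of the clusters follows. We also see that the number of $\rho_l$ in an interval of length one is bounded. Moreover, for large $\rho_I$ the numbers $\omega_l$, $l\in I$, differ by $O(\rho_I^{N-3/2})$, and
\begin{equation}\label{VI}
|V_Id|\asymp|d|,\qquad d\in\C^I .
\end{equation}

\begin{lemma}\label{series}
Let $\re s\ge1$ and $w_l=w(\phi_l)$. For every $f\in\C^{nN}$ there is exactly one $x\in\cN_s$ with flow $f$, and
\begin{equation}\label{cl}
c_l:=\langle x,\phi_l\rangle=\frac{\langle f,w_l\rangle}{s-\ii\omega_l}.
\end{equation}
If the cluster $I$ contains an index which minimizes $|s-\ii\omega_l|$, then $w(x)=\sum_{l\in I}c_lw_l+o(1)|f|$.
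\end{lemma}

\begin{proof}
The flow is injective on $\cN_s$ because $A_0$ is skew-adjoint, and \eqref{cl} follows from \eqref{green}. By Lemma \ref{eig}(a),
\[
\|c_l\cH\phi_l\|_{C^{m-1}}\lesssim\frac{\rho_l^{N-2}}{|s-\ii\omega_l|}\,|f| .
\]
If $|\rho_l-r|\ge1$, then $|s-\ii\omega_l|\gtrsim|\rho_l-r|(\rho_l+r)^{N-1}$, and the sum of the corresponding quotients is $O(r^{-1}\log(2r))$. In particular $\sum c_l\cH\phi_l$ converges in $C^{m-1}$, so $w(x)=\sum_lc_lw_l$. The number of remaining indices is bounded. If such an index $l$ is not in $I$, and $l_0\in I$ is minimizing, then $2|s-\ii\omega_l|\ge|\omega_l-\omega_{l_0}|\gtrsim r^{N-3/2}$. The corresponding quotient is therefore $O(r^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{even}]
\emph{Sufficiency.} By Lemma \ref{freq}(b) with $\nu_j=0$ it is enough to show that $|f|+|w|\lesssim|f+Kw|$ on $\cN_s$ for large $\re s$. If this is false, there is a sequence of $s$ and $x\in\cN_s$ with
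\[
\re s\to\infty,\qquad|f|+|w|=1,\qquad f+Kw\to0 .
\]
Then $|w|\gtrsim1$. Let $I$ be as in Lemma \ref{series} and $\rho=\rho_I$. That lemma gives $1\lesssim\rho^{N-2}/\re s$, which is impossible for $N=2$.

For $N\ge4$ we conclude that $\rho\to\infty$. With $d=(\rho^{m-1}c_l)_{l\in I}$ we have
\[
\tau_{m-1}=V_Id+o(1),\qquad\tau_j=O(|d|/\rho)+o(1)\quad(j<m-1).
\]
By \eqref{VI} it follows that $|d|\asymp1$, and then that $f_{m-1}=-K_*V_Id+o(1)$. Now \eqref{cl} yields
\[
\rho^{2-N}(s-\ii\omega_l)d_l=\rho^{1-m}\langle f,w_l\rangle=(V_I^*f_{m-1})_l+O(1/\rho),
\]
that is, $(\rho^{2-N}s-A_I)d\to0$.

By Schur's theorem $A_I$ is unitarily equivalent to $\Delta+T$, with $\Delta$ diagonal and $T$ strictly upper triangular. The matrices $A_I+A_I^*$ are uniformly bounded, and therefore so are the matrices $T$. By \eqref{hurwitz} the resolvents
\[
(\lambda-\Delta-T)^{-1}=\sum_{k=0}^{2n-1}\big((\lambda-\Delta)^{-1}T\big)^k(\lambda-\Delta)^{-1}
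\]
are uniformly bounded for $\re\lambda\ge0$ and large $\rho$. Hence $d\to0$, a contradiction.

\emph{Necessity.} By Lemmas \ref{freq}(a) and \ref{lrank} we have \eqref{F} and \eqref{rank}. Suppose that $N\ge4$ and that \eqref{hurwitz} fails, and fix $\varepsilon\in(0,1)$. There are clusters with $\rho=\rho_I\to\infty$ and unit vectors $d$ such that $A_Id=\lambda d$ and $\re\lambda\ge-\varepsilon/2$. We put $s=\rho^{N-2}(\lambda+\varepsilon)$, so that $\re s\to\infty$. As $V_I^*K_*V_I$ is bounded, $s$ has distance $O(\rho^{N-2})$ from some $\ii\omega_l$ with $l\in I$. Thus Lemma \ref{series} applies to $I$ when $\rho$ is large.

Let $w^0=(0,\dots,0,V_Id)$ and $f=-Kw^0+(0,\dots,0,h)$ with $h\in\C^{2n}$. Then
\[
\big(\rho^{1-m}\langle f,w_l\rangle\big)_{l\in I}=-V_I^*K_*V_Id+V_I^*h+b,
\]
where $b=O(1/\rho)$ does not depend on $h$. By \eqref{VI} we can choose $h$ with $V_I^*h=\varepsilon d-b$ and $|h|\lesssim\varepsilon+1/\rho$. The right-hand side then has the entries $\rho^{2-N}(s-\ii\omega_l)d_l$. Hence the element $x\in\cN_s$ with flow $f$ satisfies $c_l=\rho^{1-m}d_l$ for $l\in I$, and $w(x)=w^0+o(1)$. Consequently
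\[
|W_B\tau|\lesssim\varepsilon+o(1),\qquad\re s\,\|x\|^2\ge\re s\sum_{l\in I}|c_l|^2\ge\varepsilon/2 .
\]
Now \eqref{F} gives $\varepsilon\lesssim\varepsilon^2$ with a constant independent of $\varepsilon$. This is false for small $\varepsilon$.
\end{proof}

\section{Well-posedness for port-Hamiltonian systems of odd order}

In this section $N=2m+1$. The \emph{order} of a row of $W_B$ is the largest $j$ such that the row involves $\tau_j$, and its \emph{leading part} is obtained by replacing all entries of lower order by zero. Multiplying $W_B$ from the left by an invertible matrix does not affect well-posedness. We may therefore assume that the leading parts are linearly independent. They form a matrix $W^\sharp$, and \eqref{rank} says that all rows have order at least $m$. Evaluating \eqref{coord} at $\zeta=0$ and $\zeta=1$ we can write
\[
W^\sharp\theta=\Win\zin+\Wout\zout
\]
with square matrices $\Win$ and $\Wout$ which do not depend on $s$.

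Let $E_\pm:\C^n\to\C^{nN}$ be the embedding onto the coordinates of the critical modes $(a,\eta_a\gamma_\pm)$. If $\Win$ is invertible, we define the $n\times n$ matrices
\[
K_\pm=E_\pm^*\Win^{-1}\Wout E_\pm .
\]
Finally, let $U(\lambda)=\diag(U_a(\lambda))$ be the transfer function, from incoming to outgoing boundary values, of the first-order system
\begin{equation}\label{first}
R_a\frac{\partial v_a}{\partial t}=\eta_a\Big(\frac{\partial v_a}{\partial\zeta}-\Gamma_av_a\Big).
\end{equation}
That is, for the solutions of $v'=(\eta_a\lambda R_a+\Gamma_a)v$ the matrix $U_a(\lambda)$ maps $v(1)$ to $v(0)$ if $\eta_a=1$, and $v(0)$ to $v(1)$ if $\eta_a=-1$. As in \eqref{Phi}, $|U(\lambda)|\lesssim e^{-c\re\lambda}$ for $\re\lambda\ge-1$. By Cauchy's estimate $U$ is Lipschitz continuous on $\re\lambda\ge0$.

We can now state our second main result.

\begin{theorem}\label{odd}
Let $N\ge3$ be odd. The system \eqref{pde} is well-posed if and only if the following four conditions hold.
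\begin{enumerate}
\item[(i)] $W_B$ satisfies \eqref{rank}.
\item[(ii)] $\Win$ is invertible.
\item[(iii)] For both signs, $\displaystyle\liminf_{\pm\omega\to\infty}\ \inf_{\sigma\ge0}\big|\det\big(I+K_\pm U(\sigma+\ii\omega)\big)\big|>0$.
\item[(iv)] $W_C\tau=0$ for every $\tau\in\ker W_B$ with $\tau_0=\dots=\tau_m=0$.
\end{enumerate}
\end{theorem}

For the proof we need to know that the traces of order greater than $m$ can be prescribed.

\begin{lemma}\label{free}
Let $\re s\ge0$ with $|s|$ large. For arbitrary values of $\theta_{m+1},\dots,\theta_{2m}$ there is $x\in\cN_s$ which has these scaled traces and satisfies $|\zin|\lesssim\sum_{j>m}|\theta_j|$.
\end{lemma}

\begin{proof}
Consider those $x\in\cN_s$ for which the critical components of $\zin$ vanish. Then $|\zout|\le o(1)|\zin|$ by Lemma \ref{birk}. In each block and at each end $m$ entering modes are still free. The map from these to $(\theta_{m+1},\dots,\theta_{2m})$ differs by $o(1)$ from a fixed matrix, which is invertible by Vandermonde's argument.
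\end{proof}

\begin{proof}[Proof of Theorem \ref{odd}]
In the quadrant $\re s\ge0$, $\pm\im s\ge0$ we put $\lambda=\gamma_\pm s^{1/N}$. This maps the quadrant onto the sector of the right half-plane which has angle $\pi/(2N)$ and is adjacent to $\pm\ii[0,\infty)$, and $\re\lambda\asymp r^{1-N}\re s$. The critical modes have $\mu_\alpha=\eta_a\lambda$.

For $x\in\cN_s$ let $u^\sharp$ be the vector obtained from $W_B\tau$ by dividing each entry of order $j$ by $s^{j/N}$. Then $u^\sharp=W^\sharp\theta+O(|\theta|/r)$, and Lemma \ref{birk} gives
\begin{equation}\label{B}
u^\sharp=\big(B_\pm(\lambda)+o(1)\big)\zin,\qquad B_\pm(\lambda)=\Win+\Wout E_\pm U(\lambda)E_\pm^* .
\end{equation}
If (ii) holds, then $\det B_\pm=\det\Win\cdot\det(I+K_\pm U)$.

\emph{Sufficiency.} By (ii) and (iii) the inverse of $B_\pm(\lambda)$ is uniformly bounded for large $|s|$. Together with (i) this gives
\[
|\theta|\lesssim|\zin|\lesssim|u^\sharp|\lesssim r^{-m}|W_B\tau| ,
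\]
that is, $r^{m-j}|\tau_j|\lesssim|W_B\tau|$ for all $j$. By (iv) we have $|W_C\tau|\lesssim|W_B\tau|+\sum_{j\le m}|\tau_j|$. Hence Lemma \ref{freq}(b) applies with $\nu_j=m-j$.

\emph{Necessity.} We have \eqref{F}, and (i) holds by Lemma \ref{lrank}. Let $h\in\ker W_B$ with $h_0=\dots=h_m=0$. For large $s>0$ Lemma \ref{free} gives $x\in\cN_s$ with $\tau_j=h_j$ for $j>m$ and $|\theta|\lesssim r^{-m-1}$. Then $\tau\to h$ as $s\to\infty$, and \eqref{F} implies $W_Ch=0$. This is (iv).

Next we show that for large $\re s$
\begin{equation}\label{Fs}
r^{1-N}\re s\,\|x\|^2\lesssim|u^\sharp|^2,\qquad x\in\cN_s .
\end{equation}
The leading parts of the rows of order greater than $m$ are linearly independent functionals of $\theta_{m+1},\dots,\theta_{2m}$. By Lemma \ref{free} and a perturbation of size $O(1/r)$, there is $\tilde x\in\cN_s$ with $|\theta(\tilde x)|\lesssim|u^\sharp(x)|$ such that $u^\sharp(\tilde x)$ and $u^\sharp(x)$ agree in these rows. Only entries of order $m$ remain in $W_B\tau(x-\tilde x)$, so \eqref{F} gives $\re s\,\|x-\tilde x\|^2\lesssim r^{2m}|u^\sharp(x)|^2$. By \eqref{energy} we also have $\re s\,\|\tilde x\|^2\lesssim r^{N-1}|\theta(\tilde x)|^2$. As $N-1=2m$, this proves \eqref{Fs}.

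For real $s\to\infty$, \eqref{Fs} and Lemma \ref{est}(b) give $|\zin|\lesssim|u^\sharp|$, while $B_\pm(\lambda)\to\Win$. Hence (ii) holds.

As $U(\lambda)\to0$ uniformly for $\re\lambda\to\infty$, it remains to prove (iii) in a fixed strip $0\le\re\lambda\le c_1$. Fix $\varepsilon\in(0,1)$ and let $\varepsilon\le\re\lambda\le c_1+1$ and $\pm\im\lambda\to\infty$. The corresponding $s$ satisfy $\re s\to\infty$. By (ii), \eqref{B} and Lemma \ref{est}(c),
\[
|\zin|\lesssim|u^\sharp|+|E_\pm^*\zin|+o(1)|\zin|\lesssim|u^\sharp|+\|x\|+o(1)|\zin| ,
\]
and $\|x\|\lesssim\varepsilon^{-1/2}|u^\sharp|$ by \eqref{Fs}. So the smallest singular value $\beta(\lambda)$ of $B_\pm(\lambda)$ is at least $c\sqrt\varepsilon-o(1)$, where $c>0$ does not depend on $\varepsilon$. For $0\le\re\lambda\le c_1$ the Lipschitz continuity of $U$ now gives
\[
\beta(\lambda)\ge\beta(\lambda+\varepsilon)-C\varepsilon\ge c\sqrt\varepsilon-C\varepsilon-o(1).
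\]
Choosing $\varepsilon$ small we obtain (iii).
\end{proof}

\section{Matrix conditions for well-posedness}

We first record two statements which hold for both parities and for every density.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Suppose that $\langle Q\tau,\tau\rangle<0$ for every non-zero $\tau\in\ker W_B$ with $\tau_j=0$ for $j<N-1-m$. Then \eqref{pde} is well-posed for every $W_C$.
\item[(b)] If $N\ge3$ and $W_B$ is energy preserving, then \eqref{pde} is not well-posed, not even for $W_C=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Otherwise Lemma \ref{freq}(b) yields a sequence of $x\in\cN_s$ with $\re s\to\infty$, $|\tau|=1$ and $W_B\tau\to0$. By Lemma \ref{est}(a) we have $\tau_j\to0$ for $j<N-1-m$, and $\langle Q\tau,\tau\rangle\ge0$ by \eqref{energy}. A limit point of the $\tau$ contradicts the hypothesis.

(b) The operator $A$ has unit eigenvectors $\phi$ with eigenvalues $\ii\omega$, where $|\omega|\to\infty$. Since $N-1-m\ge1$, Lemma \ref{est}(a) shows that $|\tau(\phi)|\to\infty$. The vector $Q\tau(\phi)$ is orthogonal to $\ker W_B$, so $Q\tau(\phi)=W_B^*\psi$ with $|\psi|\to\infty$. Suppose that \eqref{F} holds, let $s=\sigma_0+\ii\omega$, and choose $x\in\cN_s$ with $W_B\tau(x)=\psi$. Then \eqref{green} gives $\sigma_0\langle x,\phi\rangle=|\psi|^2$. This contradicts the bound $\|x\|\lesssim|\psi|$ from \eqref{F}.
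\end{proof}

We say that the system has \emph{simple speeds} if $P_N\cH(\zeta)$ has $n$ distinct eigenvalues for every $\zeta$. In this case we use the splitting with scalar $R_1,\dots,R_n$ and $S_a=R_a^{-(N-1)/2}p_a$, where $p_a$ is an eigenvector of $(\cH J)^{-1}$ for the eigenvalue $\eta_aR_a^N$, scaled such that
\begin{equation}\label{transport}
\big\langle P_Np_a'+\tfrac1NP_{N-1}p_a,\,p_a\big\rangle=0 .
\end{equation}
Since $S_a^\dagger=(S_a^*P_NS_a)^{-1}S_a^*P_N$, formula \eqref{Gamma} gives $\Gamma_a=0$. We call $L_a=\int_0^1R_a\,d\zeta$ the \emph{lengths} of the system.

For odd order, condition (iii) now becomes the stability condition for a difference equation with the delays $L_a$. The second part of the next corollary is the corresponding criterion of Hale and Silkowski, see \cite[Section 9.6]{HVL}.

\begin{corollary}\label{corodd}
Let $N$ be odd and let the speeds be simple. Then condition (iii) of Theorem \ref{odd} is equivalent to
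\[
\inf_{\re\lambda\ge0}\big|\det\big(I+K_\pm\diag(e^{-\lambda L_a})\big)\big|>0\quad\text{for both signs.}
\]
If the lengths are rationally independent, this holds if and only if $K_+Z$ and $K_-Z$ have spectral radius less than one for all unitary diagonal matrices $Z$. For $n=1$ it means that $|K_\pm|<1$.
\end{corollary}

\begin{proof}
We have $U(\lambda)=\diag(e^{-\lambda L_a})$, and there are $t_k\to\infty$ with $U(\pm\ii t_k)\to I$. This gives the first statement. For rationally independent lengths, Kronecker's theorem shows that the condition means $\det(I+K_\pm U(\sigma)Z)\ne0$ for all $\sigma\ge0$ and all unitary diagonal $Z$. The maximum over $Z$ of the spectral radius of $K_\pm U(\sigma)Z$ is then never equal to one. It is continuous in $\sigma$ and tends to zero, so it is less than one at $\sigma=0$. The converse follows from the maximum principle on the polydisc, applied to a high power of $K_\pm Z$.
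\end{proof}

For even order we obtain the following tests, in which the eigenvectors of $A_0$ no longer appear.

\begin{theorem}\label{test}
Let $N\ge4$ be even and suppose that \eqref{rank} holds.
\begin{enumerate}
\item[(a)] If $n=1$, then \eqref{pde} is well-posed if and only if $\re\langle K_*v,v\rangle>0$ for the two vectors
\[
v=\big(e^{-P_{N-1}/(NP_N)}\,\cH(1)^{1/(2N)},\ \pm\cH(0)^{1/(2N)}\big).
\]
\item[(b)] If $n\ge2$, then \eqref{pde} is well-posed for every Lipschitz continuous density $\cH$ if and only if $\re\langle K_*v,v\rangle>0$ for all $v=(v_1,v_0)\in\C^n\times\C^n$ with $\langle Jv_1,v_1\rangle\langle Jv_0,v_0\rangle>0$.
\end{enumerate}
\end{theorem}

Let $\mathcal V$ be the set of limit points of the vectors $V_Id$, where $|d|=1$ and $\rho_I\to\infty$. By \eqref{VI} it is compact and does not contain $0$. For simple speeds we put
\[
v_a^\pm=\big(R_a(1)^{-1/2}p_a(1),\ \pm R_a(0)^{-1/2}p_a(0)\big).
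\]

\begin{lemma}\label{limit}
Let $N$ be even.
\begin{enumerate}
\item[(a)] Every $(v_1,v_0)\in\mathcal V$ satisfies $\langle Jv_1,v_1\rangle\langle Jv_0,v_0\rangle>0$. For $n=1$ it is a multiple of $v_1^+$ or $v_1^-$.
\item[(b)] Let the speeds be simple and let $L_b/L_a$ be irrational for all $b\ne a$. Then for either sign there is a sequence of clusters with $\rho_I\to\infty$ along which all limit points of $V_Id$, $|d|=1$, are multiples of $v_a^\pm$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=\rho_I$ be large, let $\omega$ be the $\omega_l$, $l\in I$, of largest modulus, and take $s=\ii\omega$ and $x=\sum_{l\in I}d_l\phi_l$. Then $\|g\|=O(\rho^{N-3/2})$ and $\|z\|_\infty\lesssim1$, and $\theta_j=o(1)$ for $j\ge m$ by \eqref{top}. By Lemma \ref{birk} and Vandermonde's argument, the blocks with $\eta_b\ne\operatorname{sgn}\omega$ are $o(1)$.

Consider a block with $\eta_b=\operatorname{sgn}\omega$, and put $\xi_k=e^{\ii\pi k/m}$ for $k=0,\dots,m$. Up to $o(1)$, only the modes with $\mu_\alpha=\ii\rho\xi_k$ are present at $\zeta=0$, and only those with $\mu_\alpha=-\ii\rho\xi_k$ at $\zeta=1$. The solutions of
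\[
\sum_{k=0}^m\xi_k^j\kappa_k=0,\qquad j=m,\dots,2m-1,
\]
are the multiples of a single vector $(\kappa_k)$. By Vandermonde's determinant all $\kappa_k$ and $\sum_k\xi_k^{m-1}\kappa_k$ are non-zero. As $(\overline{\kappa_{m-k}})$ is a solution too, $|\kappa_0|=|\kappa_m|$. Hence, up to $o(1)$, these modes have values of the form $\kappa_k\tilde t^{\,0}$ at $\zeta=0$ and $\kappa_k\tilde t^{\,1}$ at $\zeta=1$. Inserting this into \eqref{coord} with $j=m-1$ gives
\[
V_Id=\sum_{\eta_b=\operatorname{sgn}\omega}\big((S_bR_b^{m-1})(1)\,t_b^1,\ (S_bR_b^{m-1})(0)\,t_b^0\big)+o(1),
\]
where $t_b^0$ and $(-1)^{m-1}t_b^1$ are the same fixed non-zero multiple of $\tilde t^{\,0}$ and $\tilde t^{\,1}$.

The two critical modes $\mu_\alpha=\pm\ii\rho$ connect the ends. By Lemma \ref{birk} and \eqref{Phi}, $t_b^0\to0$ if and only if $t_b^1\to0$. Using the splitting with at most one block of each sign, we obtain the first statement of (a). For simple speeds the connection reads $\kappa_m\tilde t^{\,1}=e^{\ii\rho L_b}\kappa_0\tilde t^{\,0}+o(1)$ and $\kappa_0\tilde t^{\,1}=e^{-\ii\rho L_b}\kappa_m\tilde t^{\,0}+o(1)$, that is,
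\begin{equation}\label{chi}
t_b^1=\chi_bt_b^0+o(1)=\chi_b^{-1}t_b^0+o(1),\qquad\chi_b=\chi_b(\rho)=(-1)^{m-1}\frac{\kappa_0}{\kappa_m}e^{\ii\rho L_b}.
\end{equation}
So block $b$ contributes to a limit only if $\chi_b\to\pm1$ along a subsequence, and then it contributes a multiple of $v_b^\pm$. This completes the proof of (a).

(b) The $\rho$ with $\chi_a(\rho)=\pm1$, for the given sign, form an arithmetic progression, along which $\chi_b^2$ is equidistributed on the unit circle for each $b\ne a$. We choose a subsequence $\rho\to\infty$ on which all these $\chi_b^2$ stay away from $1$, and put $\omega=\eta_a\rho^N$. By \eqref{chi} it suffices to show that $\min_l|\omega-\omega_l|=o(\rho^{N-1})$.

We take $t_a^0=1$, $t_a^1=\pm1$ and $t_b^0=t_b^1=0$ for $b\ne a$, and let $x\in\cN_{\ii\omega}$ have the corresponding entering values. By Lemma \ref{birk} we have $\theta_j=o(1)$ for $j\ge m$, and $\|x\|\gtrsim1$ by Lemma \ref{est}(b). It follows that $f_j(x)=o(\rho^{N-1-j})$. Now \eqref{green} and Lemma \ref{eig}(a) give, uniformly in $l$,
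\[
|\omega-\omega_l|\,|\langle x,\phi_l\rangle|=|\langle f,w_l\rangle|\le o(1)(\rho+\rho_l)^{N-1}.
\]
Suppose that $\min_l|\omega-\omega_l|\gtrsim\rho^{N-1}$ along a subsequence. Then $|\langle x,\phi_l\rangle|\le o(1)(1+|\rho-\rho_l|)^{-1}$ and thus $\|x\|\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
If $A_Id=\lambda d$ with $|d|=1$, then $\re\lambda=-\re\langle K_*V_Id,V_Id\rangle$. Hence sufficiency in both parts follows from Theorem \ref{even} and Lemma \ref{limit}(a). In the same way, Lemma \ref{limit}(b) shows that under its hypotheses well-posedness implies $\re\langle K_*v_a^\pm,v_a^\pm\rangle>0$. This proves (a). For (b) it remains to find, for a given $v=(v_1,v_0)$, a density which satisfies these hypotheses with $a=1$ and $v_1^+=v$.

Let $\eta$ be the common sign of $\langle Jv_0,v_0\rangle$ and $\langle Jv_1,v_1\rangle$. The quadric $\{q\mid\langle Jq,q\rangle=\eta\}$ is connected, so it contains a Lipschitz path $q$ such that $q(0)$ and $q(1)$ are positive multiples of $v_0$ and $v_1$. The path $p_1=e^{\ii\psi}q$ satisfies \eqref{transport} if the real function $\psi$ is given by
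\[
\ii\eta\psi'=-\langle Jq',q\rangle-\tfrac1N\ii^{N-1}\langle P_{N-1}q,q\rangle,\qquad\psi(0)=0 .
\]
As $n\ge2$, there is $\tilde q$ with $\langle J\tilde q,q(0)\rangle=0$ and $\langle J\tilde q,\tilde q\rangle=\pm1$. We let the path begin with a loop $\beta_0q(0)+\beta_1e^{\ii t}\tilde q$ in the quadric, where $\beta_0>0$. In this loop first $\beta_1$ runs from $0$ to $1/2$, then $t$ from $0$ to $T$, and then $\beta_1$ back to $0$, each on a fixed subinterval. Then $\psi(1)=\pm T/4+O(1)$ depends continuously on $T$, so we can arrange that $\psi(1)\in2\pi\mathbb Z$.

We complete $p_1$ to a Lipschitz continuous $J$-orthonormal basis $p_1,\dots,p_n$ and choose a positive Lipschitz function $R_1$ such that $R_1^{-1/2}p_1$ equals $v_0$ at $0$ and $v_1$ at $1$. With $R_b=\pi^{b-1}R_1$, the density defined by $\cH^{-1}=\sum_bR_b^N(Jp_b)(Jp_b)^*$ has the required properties.
\end{proof}

\section{Examples of well-posed and ill-posed port-Hamiltonian systems}

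We start with the Airy equation $\partial_tx=\partial_\zeta^3x$. Here $J=-1$, $R_1=S_1=1$, and the $\gamma$ are the third roots of unity $1,\varpi,\bar\varpi$, where $\varpi=e^{2\pi\ii/3}$. The first mode enters at $\zeta=1$ and the other two at $\zeta=0$. For $\im s\ge0$ the critical one is $\bar\varpi$. For the input
\[
u=\big(x''(1),\ x''(0),\ x'(0)-\kappa x'(1)\big),\qquad\kappa\in\C,
\]
conditions (i), (ii) and (iv) of Theorem \ref{odd} hold. One finds $K_+=-\kappa(\bar\varpi-\varpi)/(\bar\varpi-1)$, and $K_-$ is obtained by interchanging $\varpi$ and $\bar\varpi$. Thus $|K_\pm|=|\kappa|$, and for every output the system is well-posed if and only if $|\kappa|<1$. For the input $u=(x'(1),x''(0),x'(0))$ conditions (i) and (ii) hold and $K_\pm=0$. This system is well-posed if and only if the output does not involve $x''(1)$. So for odd order, in contrast to even order, the output matters.

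Our second example consists of two biharmonic Schr\"odinger equations which share a damper at $\zeta=1$. For $L>0$ let
\begin{equation}\label{ex}
\frac{\partial x}{\partial t}=\ii\frac{\partial^4}{\partial\zeta^4}(\cH x),\qquad\cH=\begin{bmatrix}1&0\\0&L^{-4}\end{bmatrix},\qquad u=\begin{bmatrix}\ii\Sigma\tau_3\\-\ii\Sigma\tau_2+v_*v_*^*\tau_1\end{bmatrix},
\end{equation}
where $\Sigma=\diag(1,1,-1,-1)$ and $v_*=(1,1,0,0)^\top$. Then $f=(\ii\Sigma\tau_3,-\ii\Sigma\tau_2)$ and $K_*=v_*v_*^*$. By Theorem \ref{contr} the operator $A$ generates a contraction semigroup for every $L$. We claim that \emph{the system \eqref{ex} is well-posed if and only if}
\begin{equation}\label{dio}
\liminf_{q\to\infty,\ q\text{ odd}}\ \ \min_{p\text{ odd}}\ q\,|qL-p|>0 .
\end{equation}

The eigenvalue problem for $A_0$ decouples into two copies of that of a beam with free ends. The non-zero $\omega_l$ are the numbers $\beta_k^4$ and $(\beta_k/L)^4$, where $\beta_k=(2k+1)\pi/2+O(e^{-\pi k})$ are the positive roots of $\cos\beta\cosh\beta=1$. Hence a cluster with large $\rho_I$ contains at most one eigenvalue of each family. We choose each $\phi_l$ with only one non-zero component. It is even or odd about $\zeta=1/2$, so by \eqref{VI} all entries of $b=V_I^*v_*$ have modulus $\asymp1$. We have $A_I=\ii\diag(\delta_l)-bb^*$ with $\delta_l=\omega_l/\rho_I^2$. In particular, the clusters with one element are uniformly Hurwitz.

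Consider clusters with two elements. If $\delta_1-\delta_2\to0$ along a sequence, then $A_I-\ii\delta_1$ approaches the singular matrices $-bb^*$, and \eqref{hurwitz} fails. Conversely, let $A_Id=\lambda d$ with $|d|=1$ and $\re\lambda=-|b^*d|^2\to0$. Then both entries of $d$ stay away from zero and $(\lambda-\ii\delta_l)d_l\to0$, so $\delta_1-\delta_2\to0$. Thus \eqref{hurwitz} fails exactly if
\[
\beta_k^{-2}\big|\beta_k^4-(\beta_{k'}/L)^4\big|\to0
\]
along a sequence with $k,k'\to\infty$; note that such pairs eventually belong to the same cluster. With $q=2k+1$ and $p=2k'+1$ this means that $q|qL-p|\to0$, and the claim follows from Theorem \ref{even}.

Condition \eqref{dio} holds for every quadratic irrational, and for every reduced fraction with even numerator or even denominator. It fails for all quotients of odd integers. So \eqref{ex} is well-posed for $L=2$ and $L=\sqrt2$, but not for $L=3$. The well-posed and the ill-posed parameters are both dense in $(0,\infty)$. Therefore no finite collection of polynomial equations and inequalities in the coefficients characterizes well-posedness for $N=4$. Arithmetic conditions of this kind are familiar from the controllability of networks \cite{DZ}; here they govern well-posedness.

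\section{Conclusions}

We have characterized well-posedness of linear port-Hamiltonian systems of every order $N\ge2$ with invertible leading coefficient, Lipschitz continuous density and full boundary control, for arbitrary boundary outputs. From order three on, well-posedness requires strong boundary damping, and it can depend on arithmetic properties of the coefficients. The necessity parts of Theorems \ref{even} and \ref{odd} use nothing but \eqref{F}. Hence, in this class, that single estimate is equivalent to well-posedness, including semigroup generation.

If some inputs are set to zero, our conditions remain sufficient, but we make no claim about their necessity. Densities which are not Lipschitz continuous and singular leading coefficients are not covered by the results of this paper.

\begin{thebibliography}{99}

\bibitem{ABHN} W.~Arendt, C.~J.~K.~Batty, M.~Hieber, and F.~Neubrander, \emph{Vector-valued Laplace Transforms and Cauchy Problems}, 2nd ed. Birkh\"auser, 2011.

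\bibitem{AJ} B.~Augner and B.~Jacob, ``Stability and stabilization of infinite-dimensional linear port-Hamiltonian systems,'' \emph{Evol. Equ. Control Theory}, vol.~3, pp.~207--229, 2014.

\bibitem{BSZ} J.~L.~Bona, S.~M.~Sun, and B.-Y.~Zhang, ``A nonhomogeneous boundary-value problem for the Korteweg--de Vries equation posed on a finite domain,'' \emph{Comm. Partial Differential Equations}, vol.~28, pp.~1391--1436, 2003.

\bibitem{DZ} R.~D\'ager and E.~Zuazua, \emph{Wave Propagation, Observation and Control in 1-d Flexible Multi-structures}. Springer, 2006.

\bibitem{EJZ1} B.~Elghazi, B.~Jacob, and H.~Zwart, ``Well-posedness of a class of infinite-dimensional port-Hamiltonian systems with boundary control and observation,'' arXiv:2501.16862, 2025.

\bibitem{EJZ2} B.~Elghazi, B.~Jacob, and H.~Zwart, ``Well-posedness and controllability of hyperbolic boundary control systems on a one-dimensional spatial domain,'' arXiv:2601.01634, 2026.

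\bibitem{HVL} J.~K.~Hale and S.~M.~Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{JK} B.~Jacob and J.~T.~Kaiser, ``On exact controllability of infinite-dimensional linear port-Hamiltonian systems,'' arXiv:1903.03819, 2019.

\bibitem{JMZ} B.~Jacob, K.~Morris, and H.~Zwart, ``$C_0$-semigroups for hyperbolic partial differential equations on a one-dimensional spatial domain,'' \emph{J. Evol. Equ.}, vol.~15, pp.~493--502, 2015.

\bibitem{JZ} B.~Jacob and H.~Zwart, \emph{Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces}. Birkh\"auser, 2012.

\bibitem{Kreiss} H.-O.~Kreiss, ``Initial boundary value problems for hyperbolic systems,'' \emph{Comm. Pure Appl. Math.}, vol.~23, pp.~277--298, 1970.

\bibitem{LZM} Y.~Le Gorrec, H.~Zwart, and B.~Maschke, ``Dirac structures and boundary control systems associated with skew-symmetric differential operators,'' \emph{SIAM J. Control Optim.}, vol.~44, pp.~1864--1892, 2005.

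\bibitem{LM} J.-L.~Lions and E.~Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications I}. Springer, 1972.

\bibitem{Nai} M.~A.~Naimark, \emph{Linear Differential Operators, Part I}. Ungar, 1967.

\bibitem{Smith} D.~A.~Smith, ``Well-posed two-point initial-boundary value problems with arbitrary boundary conditions,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~152, pp.~473--496, 2012.

\bibitem{Vil} J.~A.~Villegas, ``A port-Hamiltonian approach to distributed parameter systems,'' Ph.D. dissertation, University of Twente, 2007.

\bibitem{ZLMV} H.~Zwart, Y.~Le Gorrec, B.~Maschke, and J.~Villegas, ``Well-posedness and regularity of hyperbolic boundary control systems on a one-dimensional spatial domain,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~16, pp.~1077--1093, 2010.

\end{thebibliography}

\end{document}
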